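# Order-Independent Consistent PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistent PCA algorithm of Hara and Yoshida computes each output from the previous one, so the same data can give different components when they arrive in a different order. We determine how much consistency is lost by forbidding this. Consider a fixed number $k$ of components in dimension $p$ that must retain a $1-\varepsilon$ fraction of the optimal variance. With memory, the inconsistency is $O(1/\varepsilon)$ each time the optimum doubles. If the output may depend only on the data set and a random seed, there is a threshold at $\varepsilon=1/k$. Above it, inconsistency $O(\log^2p)$ is achievable. Below it, the optimal inconsistency is $\sqrt p/\varepsilon$, up to a factor $O(\log^2p)$. The $\sqrt p$ lower bound applies to every order-independent algorithm and already holds for i.i.d. Gaussian data with a large eigengap. It follows from an isoperimetric inequality for low-influence functions of a Poisson sample.

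## 1 INTRODUCTION

Principal component analysis (PCA) supplies coordinates for plots and for downstream models. When a data set grows, its users want these coordinates to move little. Hara and Yoshida (2026) measure this by the *inconsistency* $\sum_t\|W^{(t)}-W^{(t-1)}\|_F^2$, where $W^{(t)}\in\mathbb R^{p\times k}$ holds the components after $t$ points. Their algorithm penalizes the distance to the previous subspace and then rotates the solution towards the previous basis. It retains a $1-\varepsilon$ fraction of the optimal variance with inconsistency $O(k/\varepsilon)$ per doubling of the optimum.

Both steps make the result depend on the order of arrival. Two analysts with the same data may obtain different coordinates, and a result cannot be recomputed from the data alone. The usual order-free alternative is to fix a sign convention for the eigenvectors, but such a convention occasionally flips an axis. Can a better one, which may be randomized, approximate, and dependent on individual data points, match the algorithm with memory?

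We show that it cannot, and we find the price up to logarithmic factors. The table gives the optimal inconsistency per doubling for fixed $k$ and fixed $\alpha>0$.

| | $\varepsilon\le(1-\alpha)/k$ | fixed $\varepsilon\in(1/k,1)$ |
|---|---|---|
| With memory (Hara and Yoshida, 2026) | $O(1/\varepsilon)$ | $O(1)$ |
| Order-independent, upper bound | $O(\sqrt p/\varepsilon)$ | $O(\log^2p)$ |
| Order-independent, lower bound | $\Omega(\sqrt p/(\varepsilon\log^2p))$ | $\Omega(\log p)$ |
| Order-independent, subspace movement only | $\Theta((\log p)/\varepsilon)$ | $\Theta(\log p)$ |

For a two-dimensional plot, guaranteeing 49% of the optimal variance thus costs $O(\log^2p)$, whereas guaranteeing 51% costs about $\sqrt p$. The last row shows that the polynomial cost comes from choosing a basis of the subspace.

**Related work** The closest results are those of Hara and Yoshida (2026) and of Woodruff and Zhou (2026), who bound the movement of the subspace in low-rank approximation. Neither requires order independence, which is a form of history independence (Naor and Teague, 2001).

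Sign conventions based on the data points were proposed by Bro et al. (2008). The fact that an eigenvector can change sign around a loop of symmetric matrices goes back to Herzberg and Longuet-Higgins (1963), and Dym et al. (2024) give general obstructions to continuous canonical forms. These obstructions show that discontinuities exist. They do not bound how often a growing data set meets one.

Average sensitivity (Varma and Yoshida, 2023; Peng and Yoshida, 2020) compares the output distributions on neighboring inputs, while our outputs are all coupled through one seed. Recent lower bounds for replicable PCA (arXiv:2612.46744) concern projectors computed from independent samples.

**Notations** We write $\lambda_i(C)$ for the $i$-th largest eigenvalue of $C$, and $\mathrm{OPT}(C)=\sum_{i\le k}\lambda_i(C)$. A *frame* is a matrix $W\in\mathbb R^{p\times k}$ with $W^\top W=I_k$, and $\Pi_W=WW^\top$. If $M=U\Sigma V^\top$ is a compact singular value decomposition, then $\mathrm{polar}(M)=UV^\top$, with $\mathrm{polar}(0)=0$. Throughout, $k$ is fixed, implied constants may depend on it, and $p\ge k+2$.

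Appendix A contains the proofs.

## 2 ORDER INDEPENDENCE

Vectors $\boldsymbol v^{(1)},\boldsymbol v^{(2)},\dots\in\mathbb R^p$ arrive one at a time. Let $X^{(t)}$ be the multiset of the first $t$ vectors. Put $C(X)=\sum_{\boldsymbol v\in X}\boldsymbol v\boldsymbol v^\top$ and $C^{(t)}=C(X^{(t)})$.

An algorithm is *order-independent* if it outputs the frame $W^{(t)}=f(X^{(t)},\omega)$, where $f$ is measurable and the seed $\omega$ is independent of the stream. It is *$(1-\varepsilon)$-approximate* if, for every $X$ and $\omega$, the frame $W=f(X,\omega)$ satisfies
$$\mathrm{tr}(W^\top C(X)W)\ge(1-\varepsilon)\,\mathrm{OPT}(C(X)).$$
A *phase* is an interval $[a,b]$ of steps with $0<\mathrm{OPT}(C^{(b)})\le2\,\mathrm{OPT}(C^{(a)})$. Its *inconsistency* and *subspace inconsistency* are
$$\sum_{t=a+1}^b\mathbb E\|W^{(t)}-W^{(t-1)}\|_F^2\qquad\text{and}\qquad\sum_{t=a+1}^b\mathbb E\|\Pi_{W^{(t)}}-\Pi_{W^{(t-1)}}\|_F^2 .$$
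The second is at most four times the first.

**Connection to sign flips** Let $k=1$, and orient the top eigenvector to have a positive inner product with a Gaussian seed. A rotation by an angle $\theta$ then flips the output with probability $\theta/\pi$, whereas aligning with the previous output costs only about $\theta^2$. A phase can contain $p$ rotations by about $p^{-1/2}$, which suggests the rate $\sqrt p$.

For general $k$, the sign is replaced by the orientation of the frame. An algorithm that can afford to give up one principal direction can reverse the orientation gradually, by turning through a spare dimension. The $k$-th direction carries at most a $1/k$ fraction of the optimum, which explains the threshold.

## 3 ORDER-INDEPENDENT PCA

### 3.1 Algorithm

The seed consists of independent standard Gaussian matrices $G_1,G_2\in\mathbb R^{p\times k}$ and $G_3\in\mathbb R^{p\times(k+1)}$. Let $\varepsilon'=\varepsilon$ if $\varepsilon\le1/k$, and $\varepsilon'=\varepsilon-1/k$ otherwise.

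Given $C\ne0$, let $\Lambda$ be the largest integer power of two not exceeding $\mathrm{OPT}(C)$. For $1\le j\le k+2$, define
$$\lambda=\frac{\varepsilon'\Lambda}{20k^2},\qquad b_j=\Big\lfloor\frac{\lambda_j(C)}{\lambda}\Big\rfloor,\qquad A_j=\mathrm{clip}\Big(\frac C\lambda-(b_j-1)I\Big),$$
where clip truncates eigenvalues to $[0,1]$. Put $A_0=0$. The matrix $A_j$ is the identity on the top $j$ eigenvectors. Call $j\le k+1$ a *break* if $j=0$ or $b_{j+1}\le b_j-2$. At a break, $A_j$ is exactly the projector onto the top $j$ eigenvectors.

For $r\in\{k,k+1\}$ we define a projector $Q_r$ of rank $r$. If $r$ is a break, let $Q_r=A_r$. Otherwise, let $\ell$ be the largest break below $r$, let $G$ consist of the first $r-\ell$ columns of $G_3$, and put
$$Q_r=A_\ell+\big(\text{projector onto the range of }(A_{r+1}-A_\ell)G\big).$$

> **Algorithm 1: Order-Independent PCA**
>
> 1. If $\varepsilon\le1/k$ and $b_k-b_{k+1}>10k^2$, return $\mathrm{polar}(A_kG_1)$.
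> 2. Otherwise, let $m$ be the largest break below $k$. Put $W_1=\mathrm{polar}(A_mG_1)$ and $J=I_k-W_1^\top W_1$. Return $W_1+\mathrm{polar}\big((Q_{k+1}-A_m)G_2J\big)$.

If $C=0$, or on the null event that a Gaussian product has less than its generic rank, we return exact top eigenvectors chosen by a fixed rule. Applying a function of $C$ to a Gaussian matrix is a standard device (Halko et al., 2011; Carmon et al., 2019).

### 3.2 Theoretical Guarantees

We begin with the approximation ratio.

**Lemma 3.1.** *Algorithm 1 returns a frame and is $(1-\varepsilon)$-approximate. Any orthonormal basis of the range of $Q_k$, computed with $\varepsilon'=\varepsilon$, is also $(1-\varepsilon)$-approximate.*

Next we bound the inconsistency on arbitrary streams.

**Theorem 3.2.** *In every phase, Algorithm 1 has inconsistency $O(\sqrt p/\varepsilon)$ if $\varepsilon\le1/k$, and $O(\log^2p/(\varepsilon-1/k))$ if $\varepsilon>1/k$. The projector $Q_k$, computed with $\varepsilon'=\varepsilon$, has subspace inconsistency $O((\log p)/\varepsilon)$.*

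The last bound is tight, and some dependence on $p$ remains above the threshold.

**Proposition 3.3.** *Fix $\varepsilon_0<1$. For $\varepsilon\le\varepsilon_0$ and large $p$, every order-independent $(1-\varepsilon)$-approximate algorithm has subspace inconsistency $\Omega((\log p)/\varepsilon)$ in some phase.*

## 4 LOWER BOUND ON GAUSSIAN DATA

### 4.1 Spiked Model

Fix $\alpha\in(0,1)$. In this section and its proofs, constants may depend on $k$ and $\alpha$, and $p$ is large. Let $d=p-k+1$, and let $\mathbb S$ be the unit sphere of $\mathrm{span}(\boldsymbol e_k,\dots,\boldsymbol e_p)\cong\mathbb R^d$. For $u\in\mathbb S$, put
$$V_u=[\boldsymbol e_1,\dots,\boldsymbol e_{k-1},u],\qquad\Sigma_u=I+\gamma V_uV_u^\top,\qquad\gamma=8k/\alpha .$$
Let $n_0=C_0p$, where $C_0$ is a sufficiently large constant multiple of ten. Our main result is the following.

**Theorem 4.1.** *Let $\varepsilon\le(1-\alpha)/k$, and consider any order-independent $(1-\varepsilon)$-approximate algorithm.*

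*(a) Draw $u$ uniformly from $\mathbb S$ and then draw the stream i.i.d. from $N(0,\Sigma_u)$. The interval $[0.9n_0,1.3n_0]$ is a phase with probability $1-e^{-\Omega(p)}$, and its expected inconsistency is $\Omega(\sqrt p/\log^2p)$.*

*(b) Some fixed stream has a phase with inconsistency $\Omega(\sqrt p/(\varepsilon\log^2p))$.*

### 4.2 An Isoperimetric Inequality

Fix a real $n\in[n_0,1.2n_0]$. Given a uniform $u\in\mathbb S$, let $X$ be a Poisson process with intensity $\mu_u=n\,N(0,\Sigma_u)$. With $\kappa=\gamma/(1+\gamma)$, the density of $\mu_u$ depends on $u$ only through the factor $\exp(\kappa\langle x,u\rangle^2/2)$. Its logarithmic gradient on $\mathbb S$ is
$$\sigma_u(x)=\kappa\langle x,u\rangle\,x^{\mathrm{tan}},$$
where $x^{\mathrm{tan}}$ is the projection of $x$ onto the tangent space at $u$. For a function $F(u,X)$, define
$$D_xF=F(u,X+x)-F(u,X),\qquad\mathrm{Inf}(F)=\mathbb E\int|D_xF|^2\,\mu_u(dx),$$
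$$\mathcal DF=\nabla F+\int D_xF\otimes\sigma_u(x)\,\mu_u(dx).$$
Here $\nabla$ is the covariant derivative in $u$, and $|\cdot|$ is the Euclidean norm of a tensor. Thus $\mathcal DF$ measures the response of $F$ when both $u$ and the law of the sample move.

**Lemma 4.2.** *There is a constant $c>0$ with the following property. Let $h(u,X)\in[-1,1]$ be odd and smooth in $u$, with $u$-derivatives bounded uniformly in $X$ and $|\nabla h|=O(1)$. If $\mathbb Eh^2\ge0.9$ and $\mathrm{Inf}(h)\le c\sqrt d/\log^2n$, then $\mathbb E|\mathcal Dh|\ge c\sqrt d$.*

We apply this to the orientation of the output relative to $V_u$. That function is odd in $u$ and is almost always $\pm1$. The latter property gives $\mathbb E|\mathcal Dh|=O(1+\mathrm{Inf}(h)\log n)$, so the influence must be large.

One cannot simply average over $X$ and use isoperimetry on $\mathbb S$. An algorithm can multiply a column by a hash of one stably selected data point. This costs $O(1)$ per phase and can make the average vanish.

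Instead, we expand $h$ into its interactions with tuples of points. Low influence means that short tuples carry most of the norm. A typical short tuple reveals so little about $u$ that the posterior on $\mathbb S$ still has positive curvature. We run a separate heat flow for each tuple and adapt Ledoux's (1994) semigroup proof of Buser's inequality. The combined flow need not preserve positivity, so the maximum principle used in that proof is unavailable. An approximate chain rule (Lemma A.5) replaces it.

## 5 CONCLUSIONS

For fixed $k$, order independence raises the inconsistency of PCA from $O(1/\varepsilon)$ to about $\sqrt p/\varepsilon$ below the threshold $\varepsilon=1/k$. Above the threshold it costs only a polylogarithmic factor.

We have not closed the logarithmic gaps, optimized the dependence on $k$, or settled the case $\varepsilon=1/k$. The lower bound also does not cover algorithms whose approximation guarantee holds only in expectation.

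# Appendix

## A Proofs

We write $a\lesssim b$ for $a=O(b)$. In A.2 and A.3, $\Delta$ denotes the change of a quantity in one step.

### A.1 Proof of Lemma 3.1

We first show that
$$\mathrm{tr}(Q_rC)\ge\sum_{i\le r}\lambda_i(C)-r(r+2)\lambda.\tag{1}$$
This is clear if $r$ is a break. Otherwise there is no break in $\{\ell+1,\dots,r\}$, so $b_{r+1}\ge b_{\ell+1}-r$. The range of $A_{r+1}-A_\ell$ is orthogonal to that of $A_\ell$. It is spanned by eigenvectors with eigenvalues above $(b_{r+1}-1)\lambda\ge\lambda_{\ell+1}(C)-(r+2)\lambda$. This gives (1), and with it the claim about $Q_k$.

Step 1 returns a basis of the top eigenspace. In Step 2, the two summands are partial isometries with orthogonal ranges and with initial projectors $I_k-J$ and $J$. Their sum is therefore a frame $W$.

We have $\Pi_W=Q_{k+1}-\boldsymbol z\boldsymbol z^\top$ for a unit vector $\boldsymbol z$ with $A_m\boldsymbol z=0$. There is no break strictly between $m$ and $k$, so $\boldsymbol z^\top C\boldsymbol z\le\lambda_{m+1}(C)\le\lambda_k(C)+k\lambda$. By (1), the lost variance is at most
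$$\lambda_k(C)-\lambda_{k+1}(C)+(k^2+5k+3)\lambda.$$
If $\varepsilon\le1/k$, the gap is at most $(10k^2+1)\lambda$, so the loss is at most $20k^2\lambda\le\varepsilon\,\mathrm{OPT}(C)$. If $\varepsilon>1/k$, the gap is at most $\mathrm{OPT}(C)/k$, so the loss is at most $(1/k+\varepsilon')\mathrm{OPT}(C)$. ∎

### A.2 Proof of Theorem 3.2

We need three lemmas. The first is a standard perturbation bound.

**Lemma A.1.** *If $M$ and $M'$ have equal rank and $\sigma$ is the smallest nonzero singular value of $M$, then $\|\mathrm{polar}(M)-\mathrm{polar}(M')\|_F\le2\|M-M'\|_F/\sigma$.*

*Proof.* Let $U,U'$ be the polar factors, and let $M=\sum_i\sigma_i\boldsymbol a_i\boldsymbol b_i^\top$ be the singular value decomposition. In the trace inner product,
$$\langle M,U-U'\rangle=\sum_i\sigma_i(1-\boldsymbol a_i^\top U'\boldsymbol b_i)\ge\tfrac\sigma2\|U-U'\|_F^2.$$
Add $\langle M',U'-U\rangle\ge0$ and apply Cauchy–Schwarz. ∎

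Let $\psi(x)=x\log(e+1/x)$. This function is increasing, concave and subadditive.

**Lemma A.2.** *Let $Z$ be a standard Gaussian $r\times j$ matrix with $j\le k+1$. Let $E$ be a centered matrix, jointly Gaussian with $Z$, with $\mathbb E\|E\|_F^2\le x$. Then $\mathbb E\min\{1,\|E\|_F^2/\sigma_{\min}(Z)^2\}$ is $O(\sqrt x)$ if $r=j$, and $O(\psi(x))$ if $r=j+1$.*

*Proof.* Write $E$ as a linear function of $Z$ plus an independent part $E'$. Then $\|E\|_F\le\xi(1+\|Z\|_F)$, where $\xi=\sqrt x+\|E'\|_F$ is independent of $Z$ and $\mathbb E\xi^2\le4x$.

Let $d_i$ be the distance from column $i$ of $Z$ to the span of the other columns. Then $\sigma_{\min}(Z)^{-2}\le\sum_id_i^{-2}$. Moreover, $d_i^2$ is $\chi^2_{r-j+1}$-distributed and independent of $\|Z\|_F^2-d_i^2$. Hence $\rho=\sigma_{\min}(Z)/(1+\|Z\|_F)$ satisfies $\Pr[\rho\le s]\lesssim s^{r-j+1}$.

Integrating this tail bounds $\mathbb E[\min\{1,\xi^2/\rho^2\}\mid\xi]$ by $O(\xi)$ and $O(\psi(\xi^2))$ in the two cases. Jensen's inequality finishes the proof. ∎

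An *epoch* is a maximal interval on which $(\Lambda,b_1,\dots,b_{k+2})$ is constant. In a phase, $\Lambda$ takes at most two values, and for each value the integers $b_j=O(1/\varepsilon')$ are nondecreasing. So there are $O(1/\varepsilon')$ epochs, and the steps between epochs cost $O(1/\varepsilon')$ in total. From now on we consider only steps inside epochs.

At step $t$, call $j$ *light* if $\|A_j^{(t)}\|_F^2\le20k$. Every break is light. Put
$$x_t=\sum_{j\text{ light}}\|\Delta A_j\|_F^2,\qquad z_t=\sum_{j\text{ not light}}\frac{\|\Delta A_j\|_F^2}{\|A_j^{(t)}\|_F^2}.$$

**Lemma A.3.** *In a phase, $\sum_tx_t\lesssim1/\varepsilon'$, $\sum_tz_t\lesssim(\log p)/\varepsilon'$, and $\sum_t(\sqrt{x_t}+\sqrt{z_t})\lesssim p/\varepsilon'$.*

*Proof.* We use a telescoping argument like that of Hara and Yoshida (2026, Lemma 3.2). Fix an epoch and $j\ge1$. Let $Y=C/\lambda-(b_j-1)I$ and
$$\varphi=\max_{0\preceq A\preceq I}\Big(\mathrm{tr}(AY)-\tfrac12\|A\|_F^2\Big)-\sum_{i\le j}(b_i-b_j).$$
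The maximizer is $A_j$, and the maximum equals $\frac12\|A_j\|_F^2+\sum_i(\lambda_i(C)/\lambda-b_j)_+$. After the subtraction, each term of the last sum lies in $[0,1)$. It vanishes unless the corresponding eigenvalue of $A_j$ is one. Hence
$$\tfrac12\le\tfrac12\|A_j\|_F^2\le\varphi\le\tfrac32\|A_j\|_F^2\le\tfrac32p.$$
Strong concavity and $\Delta Y\succeq0$ give $\Delta\varphi\ge\frac12\|\Delta A_j\|_F^2$. The light steps of the epoch therefore contribute $O(1)$. The other steps contribute $O(\sum_t\Delta\varphi/\varphi^{(t)})=O(\log p)$.

Finally, clipping is a Euclidean projection, so $\|\Delta A_j\|_F\le\Delta\mathrm{tr}\,C/\lambda$. Since $\mathrm{tr}\,C\le p\,\mathrm{OPT}(C)$, the third bound follows. ∎

We will use the elementary inequalities
$$\psi(x)\lesssim x\log p+\sqrt x/p,\qquad\psi(\psi(x))\lesssim x\log^2p+\sqrt x/p.\tag{2}$$
They follow from $\psi(\psi(x))\le x\log^2(e+1/x)$ by treating $x\ge p^{-4}$ and $x<p^{-4}$ separately.

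**The projectors.** We claim that
$$\mathbb E\|\Delta Q_r\|_F^2\lesssim\psi(x_t)+z_t.\tag{3}$$
This is immediate if $r$ is a break. Otherwise, $\tilde A=A_{r+1}^{(t)}-A_\ell^{(t)}$ has at least $r-\ell+1$ unit eigenvalues. So $\sigma_{\min}(\tilde AG)$ is at least the smallest singular value of a standard Gaussian $(r-\ell+1)\times(r-\ell)$ matrix. If $r+1$ is light, Lemmas A.1 and A.2 give (3).

If it is not light, let $a=\|A_{r+1}^{(t)}\|_F^2>20k$. Let $d_i$ be the distance from column $i$ of $\tilde AG$ to the span of the others. Given the other columns, $d_i^2$ is a sum of independent $\chi^2_1$ variables with weights in $[0,1]$ totalling at least $a-k$. Thus
$$\mathbb Ed_i^{-4}=\int_0^\infty\theta\,\mathbb Ee^{-\theta d_i^2}\,d\theta\le\int_0^\infty\theta(1+2\theta)^{-(a-k)/2}\,d\theta\lesssim a^{-2}.$$
Lemma A.1 and Cauchy–Schwarz bound the expected squared change of the random projector by $O(\|\Delta\tilde A\|_F^2/a)=O(x_t+z_t)$. This proves (3). Summing (3) with (2) and Lemma A.3 gives the claim about $Q_k$.

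**Step 2.** Since $m<k$, Lemmas A.1 and A.2 give $\mathbb E\|\Delta W_1\|_F^2+\mathbb E\|\Delta J\|_F^2\lesssim\psi(x_t)$.

Now condition on $G_1$ and $G_3$. The nonzero singular values of $(Q_{k+1}-A_m)G_2J$ are those of a standard Gaussian $(k-m+1)\times(k-m)$ matrix. The expected squared change of this product is $O(\|\Delta Q_{k+1}\|_F^2+x_t+\|\Delta J\|_F^2)$. The same two lemmas, Jensen's inequality and (3) yield
$$\mathbb E\|\Delta W\|_F^2\lesssim\psi(\psi(x_t))+\psi(z_t).$$
By (2) and Lemma A.3, these steps cost $O(\log^2p/\varepsilon')$ in total.

**Step 1.** The square case of Lemma A.2 gives $\mathbb E\|\Delta W\|_F^2\lesssim\|\Delta A_k\|_F$. Let $\boldsymbol v$ be the new point, and let $P_\theta$ be the top-$k$ projector of $C^{(t-1)}+\theta\boldsymbol v\boldsymbol v^\top$ for $\theta\in[0,1]$.

The $b_j$ are constant on this segment, so the eigengap is at least $10k^2\lambda=\varepsilon\Lambda/2$. In an eigenbasis, the nonzero entries of $dP_\theta/d\theta$ are $v_iv_j/(\lambda_i-\lambda_j)$ for $i\le k<j$, together with their transposes. Also $d\,\mathrm{OPT}/d\theta=\|P_\theta\boldsymbol v\|^2$. Therefore
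$$\|\Delta A_k\|_F\lesssim\frac1{\varepsilon\Lambda}\int_0^1\|P_\theta\boldsymbol v\|\,\|\boldsymbol v\|\,d\theta\le\frac{\sqrt{\Delta\mathrm{OPT}\cdot\Delta\mathrm{tr}\,C}}{\varepsilon\Lambda}.$$
By Cauchy–Schwarz, these steps cost $O(\sqrt p/\varepsilon)$ in total. They do not occur when $\varepsilon>1/k$. ∎

### A.3 Proof of Proposition 3.3

A *round* starts with covariance $\tau I$ and inserts $\boldsymbol e_1,\dots,\boldsymbol e_p$ in uniformly random order. Let $S$ be the set of the first $s$ indices, where $k<s\le p/2$, and let $i$ be the last of them. Let $\Pi$ and $\Pi'$ be the output projectors before and after $\boldsymbol e_i$ arrives.

The approximation guarantee gives $\sum_{j\in S}\Pi'_{jj}\ge k\nu$, where $\nu=1-\varepsilon(\tau+1)$. Given $S$, the index $i$ is uniform in $S$, and by order independence it is independent of $\Pi'$. Given $S\setminus\{i\}$, it is uniform among at least $p/2$ indices and independent of $\Pi$. Hence
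$$\mathbb E\|\Delta\Pi\|_F^2\ge\tfrac12\mathbb E\|\Pi'\boldsymbol e_i\|^2-\mathbb E\|\Pi\boldsymbol e_i\|^2\ge\frac{k\nu}{2s}-\frac{2k}p.$$
A round thus costs $\Omega(\log p)$ whenever $\nu=\Omega(1)$.

If $\varepsilon\le1/8$, the rounds $\tau=R,\dots,2R-1$ with $R=\lfloor1/(4\varepsilon)\rfloor$ form a phase and have $\nu\ge1/2$. Otherwise, use steps $k$ to $p$ of the round $\tau=0$. Some fixed choice of the orders attains the expectation. ∎

### A.4 Proof of Lemma 4.2

We write $\langle F,G\rangle$ and $\|F\|$ for the $L^2$ inner product and norm under the joint law of $(u,X)$. All functions below are smooth in $u$. They and their $u$-derivatives are bounded by polynomials in the number of points of $X$, which justifies differentiating expectations.

**Facts on Poisson processes.** The *kernels* of $F$ are
$$T_jF(u;x_1,\dots,x_j)=\mathbb E[D_{x_1}\cdots D_{x_j}F\mid u].$$
We use the following facts (Last and Penrose, 2017, Chapters 18–20; Last, 2016).

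* **(P1)** We have $\langle F,G\rangle=\sum_{j\ge0}\frac1{j!}\mathbb E_u\int T_jF\cdot T_jG\,d\mu_u^j$. Every finite sequence of bounded symmetric kernels is realized by a sum of multiple Wiener–Itô integrals.
* **(P2)** The operator
$$\mathcal NF=-\int D_xF\,\mu_u(dx)-\sum_{x\in X}\big(F(u,X-x)-F(u,X)\big)$$
multiplies $T_jF$ by $j$, and $\langle F,\mathcal NF\rangle=\mathrm{Inf}(F)$. The operator $e^{-\tau\mathcal N}$ is an averaging operator. It keeps each point with probability $e^{-\tau}$ and adds a fresh process of intensity $(1-e^{-\tau})\mu_u$.
* **(P3)** We have $\nabla\mathbb E[F\mid u]=\mathbb E[\mathcal DF\mid u]$. Applying this to iterated differences gives $T_j\mathcal DF=\nabla T_jF$.

**Lemma A.4.** *For each $u$ and every vector-valued function $x\mapsto r_x$,*
$$\Big|\int r_x\otimes\sigma_u(x)\,d\mu_u\Big|\lesssim\log n\int|r_x|\,d\mu_u+n^{-10}\Big(\int|r_x|^2\,d\mu_u\Big)^{1/2}.$$

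*Proof.* Pairing the tensor on the left with a matrix $M$ of unit Frobenius norm gives at most $\int|r_x|\,|M\sigma_u(x)|\,d\mu_u$. Under $N(0,\Sigma_u)$, the variable $|M\sigma_u(x)|=\kappa|\langle x,u\rangle|\,|Mx^{\mathrm{tan}}|$ is a product of two $O(1)$-subgaussian variables, so it has an exponential tail. Split the integral where this variable exceeds a large multiple of $\log n$, and apply Cauchy–Schwarz to the tail. ∎

**Tame tuples.** The constant $c\le1$ will be chosen last, and implied constants do not depend on it. Put
$$\tau=\frac{\log^2n}{4c\sqrt d},\qquad K=\Big\lceil\frac{10\log n}\tau\Big\rceil,\qquad\delta=\frac{K\log n}{\sqrt d}=40c+o(1),\qquad\partial=\frac{\mathcal D}{\sqrt d}.$$
For a tuple $(x_1,\dots,x_j)$, let $B=\kappa\sum_i\bar x_i\bar x_i^\top$, where $\bar x$ consists of the last $d$ coordinates of $x$. In (P1), this tuple weights $\mathbb S$ in proportion to $\exp(u^\top Bu/2)$.

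Call the tuple *tame* if $j\le K$ and $\|B\|_{\mathrm{op}}\le(1+\kappa)d/2$. Let $\mathcal P$ be the orthogonal projection that sets kernels to zero on all other tuples. Tameness does not depend on $u$, so (P2) and (P3) show that $\mathcal P$, $\mathcal N$ and $\partial$ commute.

The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+s$ of $\sqrt a$, with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2012). For $j\le K$ samples from $N(0,\Sigma_u)$, the matrix with rows $\bar x_i$ is distributed as $Z+\sqrt\gamma\,\xi u^\top$, with $Z$ and $\xi$ independent and standard Gaussian. Since $K=o(d)$ and $\kappa<1$, the tuple is tame with probability $1-e^{-\Omega(d)}$.

If $|F|\le1$, then $|T_jF|\le2^j$, and hence
$$\|(1-\mathcal P)e^{-\tau\mathcal N}F\|^2\le e^{-2\tau K}+\sum_{j\le K}(4n)^je^{-\Omega(d)}\lesssim n^{-20}.\tag{4}$$

**Geometry of a tame tuple.** Let $\nabla^*$ be the adjoint of $\nabla$ for the weight $\exp(u^\top Bu/2)$. The Bakry–Émery curvature in a unit tangent direction $e$ is
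$$\mathrm{Ric}_B(e,e)=d-2-e^\top Be+u^\top Bu\in[c_0d,\,2d],\qquad c_0=(1-\kappa)/4 .$$
For functions $g$ and vector fields $Z$, the weighted Bochner formulas (Lott, 2003) state that
$$\nabla(\nabla^*\nabla g)=\nabla^*\nabla(\nabla g)+\mathrm{Ric}_B\nabla g,\qquad\int|\nabla^*Z|^2\le\int\big(|\nabla Z|^2+\mathrm{Ric}_B(Z,Z)\big).$$
Moreover, $\nabla^*\nabla$ has spectral gap at least $c_0d$ on functions (Bakry et al., 2014).

We apply these operators tuple by tuple on the range of $\mathcal P$. Put $\partial^*=\nabla^*/\sqrt d$, $\mathcal L=\partial^*\partial$ and $\mathcal R=\mathrm{Ric}_B/d$. Then $0\preceq\mathcal R\preceq2$, and
$$\partial\mathcal Lg=\mathcal L\partial g+\mathcal R\partial g,\qquad\|\partial\partial g\|\le\|\mathcal Lg\|,\qquad\|\partial^*Z\|^2\le\|\partial Z\|^2+2\|Z\|^2.\tag{5}$$

**An approximate chain rule.** Fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $[0,1]$ and $\phi=1$ on $[2,\infty)$. For a vector $U$, let
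$$H(U)=\int_0^{|U|}r\phi(r)\,dr,\qquad\Phi(U)=\phi(|U|)\,U.$$
Then $\Phi$ is the gradient of $H$, and $\phi(|U|)I\preceq\Phi'(U)\preceq O(1)I$. It follows that
$$|\Phi(U)|^2\lesssim H(U)\lesssim(|U|-1)_+^2,\qquad|\Phi'(U)w|^2\lesssim w\cdot\Phi'(U)w .$$
We also have $|U-\Phi(U)|\le2$.

**Lemma A.5.** *If $U=\mathcal PU$, then $\big\|\mathcal P\big(\partial\Phi(U)-\Phi'(U)\partial U\big)\big\|\lesssim\delta\|U\|$.*

*Proof.* The chain rule is exact for $\nabla$. Hence
$$E:=\mathcal D\Phi(U)-\Phi'(U)\mathcal DU=\int r_x\otimes\sigma_u(x)\,d\mu_u,\qquad r_x=D_x\Phi(U)-\Phi'(U)D_xU.$$
We dominate this remainder by that of a convex function, a device familiar from Littlewood–Paley theory (Stein, 1970).

Let $\Psi(U)=\sqrt{1+|U|^2}-1$. This function is convex and 1-Lipschitz, and its Hessian is at least $5^{-3/2}I$ on $\{|U|\le2\}$. The second derivative of $\Phi$ is bounded and vanishes outside that ball. Taylor's formula with integral remainder therefore gives
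$$|r_x|\lesssim D_x\Psi(U)-\Psi'(U)D_xU.$$
By (P2), the integral of the right side is at most $\Psi'(U)\mathcal NU-\mathcal N\Psi(U)$, because the additional deletion terms are nonnegative by convexity. Also $|r_x|\lesssim|D_xU|$. Lemma A.4 now gives the pointwise bound
$$|E|\lesssim\log n\,\big(|\mathcal NU|-\mathcal N\Psi(U)\big)+n^{-10}\Big(\int|D_xU|^2\,d\mu_u\Big)^{1/2}.$$
Apply the averaging operator $e^{-\mathcal N/K}$ to this inequality and take norms. The operator $\mathcal Ne^{-\mathcal N/K}$ has norm at most $K$. Moreover, $\|\Psi(U)\|\le\|U\|$, $\|\mathcal NU\|\le K\|U\|$ and $\mathrm{Inf}(U)\le K\|U\|^2$. Thus
$$\|\mathcal PE\|\le e\,\|e^{-\mathcal N/K}E\|\lesssim K\log n\,\|U\|.$$
Divide by $\sqrt d$. ∎

**The heat flow.** Let
$$g_0=\mathcal Pe^{-\tau\mathcal N}h,\qquad g_s=e^{-s\mathcal L}g_0,\qquad\eta(s)=\langle g_0,g_0-g_s\rangle.$$
We have $\|e^{-\tau\mathcal N}h\|^2\ge\|h\|^2-2\tau\,\mathrm{Inf}(h)\ge0.4$, and $|\partial h|\lesssim n$ pointwise. Applying (4) to $h$ and to $\partial h$ gives
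$$\tfrac13\le\|g_0\|^2\le1,\qquad\mathbb EH(g_0)\lesssim n^{-20},\qquad\mathbb E|\partial g_0|\le\mathbb E|\partial h|+o(1),\qquad\|\partial g_0\|\lesssim n.\tag{6}$$
For the second bound we used $|e^{-\tau\mathcal N}h|\le1$.

Fix $S\in(0,1]$ and write $\bar\eta=\eta(S)$. Each kernel of $g_0$ is odd in $u$ and each weight is even, so each kernel has mean zero. The spectral gap yields
$$\bar\eta\ge(1-e^{-c_0S})/3\gtrsim S.\tag{7}$$
The spectral theorem also gives $s\|\partial g_s\|^2\le\eta(s)\le\bar\eta\le1$ and $s\|\mathcal Lg_s\|\le1$ for $s\le S$.

**An approximate gradient bound.** Let $U_s=(g_s,\sqrt s\,\partial g_s)$. By (5), we have $\|U_s\|^2\le2$, $\|\partial U_s\|^2\le2/s$, and
$$\frac{dU_s}{ds}=-\mathcal LU_s+\Big(0,\ \frac{\partial g_s}{2\sqrt s}-\sqrt s\,\mathcal R\partial g_s\Big).$$
Put $y(s)=\mathbb EH(U_s)$ and $q(s)=\langle\Phi'(U_s)\partial U_s,\partial U_s\rangle$. Integrating by parts on each tame tuple gives
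$$y'(s)=-\langle\partial\Phi(U_s),\partial U_s\rangle+\tfrac12\mathbb E\big[\phi(|U_s|)\,|\partial g_s|^2\big]-\big\langle\Phi(U_s),(0,\sqrt s\,\mathcal R\partial g_s)\big\rangle.$$
We bound the three terms in turn.

* Since $\partial U_s=\mathcal P\partial U_s$, Lemma A.5 bounds the first by $-q(s)+O(\delta/\sqrt s)$.
* The second is at most $q(s)/2$, because $\Phi'\succeq\phi I$ and $\partial g_s$ is a component of $\partial U_s$.
* The third is $O(\sqrt{y(s)\bar\eta})$.

Thus $y'+q/2\lesssim\delta/\sqrt s+\sqrt{y\bar\eta}$. For $r\le S$, let $Y(r)=\sup_{s\le r}y(s)+\int_0^rq(s)\,ds$. Integrating and using (6) gives $Y(r)\lesssim n^{-20}+\delta\sqrt r+r\sqrt{Y(r)\bar\eta}$. Therefore
$$Y(r)\lesssim n^{-20}+\delta\sqrt r+r^2\bar\eta.\tag{8}$$

**Conclusion.** Let $Z_s$ be the second component of $\Phi(U_s)$, so that $|\sqrt s\,\partial g_s-Z_s|\le2$ pointwise. Since $\eta'(s)=\langle\partial g_0,\partial g_s\rangle$,
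$$\sqrt s\,\eta'(s)\le2\,\mathbb E|\partial g_0|+\langle g_0,\partial^*\mathcal PZ_s\rangle .$$
By (5) and Lemma A.5,
$$\|\partial^*\mathcal PZ_s\|\lesssim\|\mathcal P\partial\Phi(U_s)\|+\|\Phi(U_s)\|\lesssim\sqrt{q(s)}+\delta+\sqrt{y(s)}.$$
Integrate over $[r/2,r]$, and use Cauchy–Schwarz and (8), to get
$$\eta(r)-\eta(r/2)\lesssim\sqrt r\,\big(\mathbb E|\partial g_0|+\delta\big)+n^{-10}+\sqrt\delta\,r^{1/4}+r\sqrt{\bar\eta}.$$
Sum this over $r=S,S/2,\dots$ until $r\le n^{-3}$. The remainder is $\eta(r)\le r\|\partial g_0\|^2=o(1)$. We obtain $\bar\eta\lesssim\mathbb E|\partial h|+\sqrt\delta+S\sqrt{\bar\eta}+o(1)$.

Absorbing $\sqrt{\bar\eta}$ into the left side and using (7) gives
$$S\lesssim\mathbb E|\partial h|+\sqrt c+S^2+o(1).$$
Choose $S$ to be a small constant, and then $c$ small in terms of $S$. This forces $\mathbb E|\partial h|\ge c$. ∎

### A.5 Proof of Theorem 4.1

We prove a bound that serves both parts. Fix the seed and an initial multiset $X_0$ with $C(X_0)=bI$, where $0\le b\le2n_0/\varepsilon$. Let $f(X)$ be the output on $X_0+X$.

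**The orientation.** Fix $n\in[n_0,1.2n_0]$. Call $X$ *good* for $u$ if $\|C(X)/n-\Sigma_u\|_{\mathrm{op}}\le1$. Let $X$ be the Poisson process of Section 4.2, and let $x\sim N(0,\Sigma_u)$ be an extra point. If $C_0$ is large, Poisson concentration and the singular value bound in A.4 show that both $X$ and $X+x$ are good with probability $1-e^{-\Omega(p)}$.

For good $X$, the optimum on $X_0+X$ is at least $k(b+\gamma n)$. The frame $W=f(X)$ therefore satisfies
$$k+\gamma\|V_u^\top W\|_F^2=\mathrm{tr}(W^\top\Sigma_uW)\ge k\gamma-\varepsilon k(\gamma+b/n)-k.$$
Since $\varepsilon k\le1-\alpha$, $\varepsilon b/n\le2$ and $\gamma=8k/\alpha$, this gives $k-\|V_u^\top W\|_F^2\le1-\alpha/2$. The singular values $s_i$ of $V_u^\top W$ lie in $[0,1]$, so
$$\det(V_u^\top W)^2=\prod_is_i^2\ge1-\sum_i(1-s_i^2)\ge\alpha/2.$$
Let $\chi:\mathbb R\to[-1,1]$ be smooth and odd, with $\chi=1$ on $[\sqrt{\alpha/2},\infty)$. Put
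$$h(u,X)=\chi\big(\det(V_u^\top f(X))\big).$$
The determinant is a linear function of $u$ of norm at most one. Hence $h$ is odd in $u$ and has the smoothness required in Lemma 4.2. It equals $\pm1$ on good sets, so $\mathbb Eh^2\ge0.9$.

When $X$ and $X+x$ are both good, $|D_xh|\in\{0,2\}$, and so $|D_xh|\le|D_xh|^2$. Lemma A.4 then gives
$$\mathbb E|\mathcal Dh|\lesssim1+\mathrm{Inf}(h)\log n .$$
If $\mathrm{Inf}(h)\le c\sqrt d/\log^2n$, the right side is $o(\sqrt d)$, contradicting Lemma 4.2. The determinant is $O(1)$-Lipschitz on $k\times k$ contractions, so
$$n\,\mathbb E\|f(X+x)-f(X)\|_F^2\gtrsim\mathrm{Inf}(h)\gtrsim\sqrt p/\log^2p.\tag{9}$$

**From Poisson samples to streams.** Append i.i.d. points from $N(0,\Sigma_u)$ to $X_0$, with $u$ uniform. Let $a_t\le4k$ be the expected squared change of the output at the $(t+1)$-st point. By order independence, (9) says that
$$\sum_t\frac{e^{-n}n^t}{t!}\,a_t\gtrsim\frac{\sqrt p}{n\log^2p}.$$
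Integrate over $n\in[n_0,1.2n_0]$. Each Poisson weight integrates to at most one, and the indices outside $[0.9n_0,1.3n_0)$ contribute $o(1)$. Hence
$$\sum_{0.9n_0\le t<1.3n_0}a_t\gtrsim\sqrt p/\log^2p.\tag{10}$$

**Part (a).** Take $X_0=\emptyset$ and average (10) over the seed. Since $1.3/0.9<2$, covariance concentration shows that the interval is a phase with probability $1-e^{-\Omega(p)}$.

**Part (b).** Let $M=2(\gamma+2)$. If $\varepsilon>1/M$, the claim follows from (a) by averaging over streams, since the exceptional streams contribute $o(1)$.

Otherwise, start from covariance $(n_0/\varepsilon)I$ and run $\lfloor1/(M\varepsilon)\rfloor$ independent rounds. A round draws a fresh $u$ and inserts $1.3n_0$ points from $N(0,\Sigma_u)$. It stops early if the next point would make the covariance of the round exceed $Mn_0$ in operator norm, which has probability $e^{-\Omega(p)}$. It then inserts at most $p$ further vectors that bring the covariance of the round to exactly $Mn_0I$.

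Every round starts from covariance $bI$ with $b\le2n_0/\varepsilon$. By (10), applied conditionally on the earlier rounds, each round costs $\Omega(\sqrt p/\log^2p)$ in expectation. Together the rounds form one phase. The random stream is independent of the seed, so some fixed stream attains the expected total. ∎
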